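\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the Non-Asymptotic Bounds for Guessing Subject to Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For finite alphabets, Saito and Matsushima bounded the moments of the number of guesses needed to find a reproduction within a given distortion. Their bounds use the least R\'enyi entropy of such a reproduction, or the least Arimoto-R\'enyi conditional entropy when there is side information. We give a short, self-contained proof of both bounds. Achievability follows by sorting the values of a reproduction, and the converse by applying H\"older's inequality to the successful guess. The proof needs no greedy construction, source code or majorization, and it gives the best converse constant for each alphabet size. It also closes a gap, since the majorization claim in the original proof is false. When errors are allowed and each is charged one guess, the converse still holds. Achievability then fails for deterministic strategies, but holds if the guesser may stop at random.
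\end{abstract}

\section{Introduction}
\subsection{Prior Work and Research Motivation}
In guessing subject to distortion, a guesser proposes reproductions of a random variable $X$ one after another, and stops at the first one within distortion $D$ of $X$. The effort is measured by $\mathbb{E}[G(X)^\rho]$, where $G(X)$ counts the proposals and $\rho>0$. The following studies are the closest to this paper.
\begin{itemize}
\item[1)] Arikan \cite{Arikan96} bounded the moments of {\it lossless} guessing by the R\'enyi entropy of order $1/(1+\rho)$. Arikan and Merhav \cite{AM98} formulated the lossy problem and found its exponent for memoryless sources.
\item[2)] Saito and Matsushima \cite{SM19} stated {\it one-shot} achievability and converse bounds for general distortion measures on finite alphabets. Their proof builds a greedy covering by distortion balls, turns it into a variable-length code, and uses majorization together with lemmas from \cite{SM18}.
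\item[3)] Kuzuoka \cite{KuzAsync} used the same entropy quantity, and the same greedy covering, for {\it randomized} guessing. For {\it logarithmic loss}, Saito and Joudeh \cite{SJ25}, building on Wu and Joudeh \cite{WJ23}, found an optimal strategy and then bounded its moments through the index of the list containing $X$.
\end{itemize}

The arguments in 2) and 3) begin by describing an optimal quantizer or strategy. For a general distortion measure this is a set cover problem, and its Shannon entropy version is NP-hard \cite{HK05,CFJ08}. This suggests a question.
\begin{itemize}
\item[($\clubsuit$)] Can the bounds of \cite{SM19} be proved directly from the definitions, with no description of an optimizer?
\end{itemize}
We show that a few lines suffice for each bound.

\subsection{Contributions}
Our main contribution is a proof of the one-shot bounds \cite[Theorems 2 and 3]{SM19}, with and without side information, under the original assumptions.\footnote{Theorem, lemma and equation numbers in \cite{SM19,SM18,KuzAsync}, and our comments on them, refer to the arXiv versions.} It rests on two observations. A reproduction yields a strategy, which guesses its values from most to least likely. A strategy yields a reproduction, which is its successful guess. Each observation is followed by one estimate.

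The two estimates are Arikan's \cite{Arikan96}, and we derive them where they are used. Viewing a strategy as a lossy code goes back to \cite{AM98}. H\"older's inequality is applied to a decoder output in \cite{SM18}, and a guesser is compared with a fixed quantizer in \cite{KuzAsync}. What we add is that these comparisons alone prove the theorems, so the structural part of the earlier proof can be dropped. We also show by example that this part is incorrect.

Our second contribution concerns guessing allowing errors. With each error charged one guess, the same estimates prove the converse \cite[Theorem 6]{SM19}. The achievability statement \cite[Theorem 5]{SM19} is false as written, and we prove it for a guesser who may stop at random.

\subsection{Organization of the Paper}
Section \ref{setup} fixes the notation, and Section \ref{previous} recalls the earlier proof. The bounds are stated in Section \ref{main} and proved in Section \ref{proofs}. Section \ref{extension} treats errors. The Appendix contains two counterexamples, on which no proof depends.

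\section{Problem Setup} \label{setup}
Let the source $X$ and the side information $Y$ take values in finite sets ${\cal X}$ and ${\cal Y}$. We discard every $y$ with $P_Y(y)=0$. Let $\hat{\cal X}$ be a finite reproduction alphabet and $d:{\cal X}\times\hat{\cal X}\to[0,\infty)$ a distortion measure. As in \cite{SM19}, each $x$ is assumed to have some $\hat{x}$ with $d(x,\hat{x})=0$. These assumptions hold throughout, and logarithms are to base 2.

\begin{defi}
A guessing strategy assigns to each $y$ a finite list $\hat{x}_y(1),\hat{x}_y(2),\ldots$ of codewords in $\hat{\cal X}$. Given $D\ge0$, its guessing function is
\begin{align}
G(x|y):=\min\{j: d(x,\hat{x}_y(j))\le D\},
\end{align}
where $\min\emptyset=\infty$. The strategy is {\it $D$-admissible} if $G(X|Y)$ is finite with probability one.
\end{defi}

For $\alpha\in(0,1)$, the Arimoto-R\'enyi conditional entropy \cite{Arimoto77} of an $\hat{\cal X}$-valued random variable $\hat{X}$ is
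\begin{align}
H_\alpha(\hat{X}|Y)&:=\frac{\alpha}{1-\alpha}\log\sum_{y}P_Y(y)S_y^{1/\alpha}, \label{arimoto}\\
S_y&:=\sum_{\hat{x}}P_{\hat{X}|Y}(\hat{x}|y)^\alpha.
\end{align}

\begin{defi}[\cite{SM19}]
For $D\ge0$ and $\alpha\in(0,1)$, put
\begin{align}
\mathbb{H}^D_\alpha(X|Y):=\inf_{\substack{P_{\hat{X}|X,Y}:\\ \mathbb{P}[d(X,\hat{X})\le D]=1}}H_\alpha(\hat{X}|Y). \label{defH}
\end{align}
\end{defi}

This is the infimum of a continuous function on a non-empty compact set, so it is attained.

Guessing without side information is the case of a constant $Y$. We then write $G(X)$ and $\mathbb{H}^D_\alpha(X)$, and (\ref{arimoto}) is the R\'enyi entropy $H_\alpha(\hat{X})$. Finally, let
\begin{align}
m:=\min\{|{\cal X}|,|\hat{\cal X}|\},\qquad h_m:=\sum_{j=1}^m\frac1j.
\end{align}

\section{Previous Study} \label{previous}
The main result of \cite{SM19} can be written as follows.

\begin{theorem}[{\cite[Theorems 2 and 3]{SM19}}] \label{SM}
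Let $D\ge0$, $\rho>0$ and $\alpha=1/(1+\rho)$. With the minimum taken over $D$-admissible strategies,
\begin{align}
&\mathbb{H}^D_\alpha(X|Y)-\log\log(1+m)\notag\\
&\quad\le\min\frac1\rho\log\mathbb{E}[G(X|Y)^\rho]\le\mathbb{H}^D_\alpha(X|Y).
\end{align}
The same holds without side information.
\end{theorem}

The proof in \cite{SM19} repeatedly picks the distortion ball that covers the most remaining probability, and assigns binary strings to the resulting cells. It asserts that the cell probabilities majorize the distribution of every feasible reproduction. By Schur concavity, the greedy covering would then minimize both the entropy and the guessing moment. The first conclusion is used for achievability. The second is used to reduce the converse to a source coding converse from \cite{SM18}.

The majorization claim, which also appears in \cite[Lemma 4]{SM18} and \cite[Lemma 1]{KuzAsync}, does not hold in general. Appendix \ref{greedy} gives a source with four letters for which the greedy strategy even exceeds the upper bound of Theorem \ref{SM}. The theorem itself is true, as we now show.

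\section{Main Results} \label{main}
\subsection{One-Shot Achievability and Converse Bounds}
We begin with achievability.

\begin{theorem} \label{ach}
Let $D\ge0$ and $\rho>0$. Some $D$-admissible strategy satisfies
\begin{align}
\frac1\rho\log\mathbb{E}[G(X|Y)^\rho]\le\mathbb{H}^D_{\frac{1}{1+\rho}}(X|Y). \label{A}
\end{align}
\end{theorem}

The converse holds with the harmonic number $h_m$ in place of $\log(1+m)$.

\begin{theorem} \label{conv}
Let $D\ge0$ and $\rho>0$. Every $D$-admissible strategy satisfies
\begin{align}
\frac1\rho\log\mathbb{E}[G(X|Y)^\rho]\ge\mathbb{H}^D_{\frac{1}{1+\rho}}(X|Y)-\log h_m. \label{C}
\end{align}
\end{theorem}

Both theorems are proved in Section \ref{proofs}. Together they imply Theorem \ref{SM}. Indeed, $t\le\log(1+t)$ on $[0,1]$ by concavity, so
\begin{align}
h_m\le\sum_{j=1}^m\log\frac{j+1}{j}=\log(1+m). \label{harm}
\end{align}
A constant $Y$ gives the bounds without side information.

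\begin{remark}
For every $m$ and $\rho$, the constant in (\ref{C}) is the best possible. Take ${\cal X}=\hat{\cal X}=\{1,\ldots,m\}$, Hamming distortion, $D=0$ and $P_X(j)=cj^{-(1+\rho)}$, where $c$ normalizes. Guessing in the natural order gives $\mathbb{E}[G(X)^\rho]=ch_m$, while $2^{\rho H_{1/(1+\rho)}(X)}=ch_m^{1+\rho}$. Thus (\ref{C}) holds with equality.
\end{remark}

\subsection{Asymptotics for a Stationary Memoryless Source}
The asymptotic consequence \cite[Theorem 4]{SM19} also needs nothing from \cite{SM18}. Let $X^n$ be i.i.d.\ with law $P_X$, let $d_n(x^n,\hat{x}^n)=\sum_i d(x_i,\hat{x}_i)$, and let $R(D)$ be the rate-distortion function. We use two standard facts \cite[Ch.~7]{CK11}.
\begin{itemize}
\item[(i)] If $\mathbb{E}[d_n(X^n,\hat{X}^n)]\le nD$, then $I(X^n;\hat{X}^n)\ge nR(D)$.
\item[(ii)] For each $\delta>0$ and all large $n$, some map $\varphi:{\cal X}^n\to\hat{\cal X}^n$ with at most $2^{n(R(D)+\delta)}$ values satisfies $\mathbb{P}[d_n(X^n,\varphi(X^n))>nD]\le\delta$.
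\end{itemize}

\begin{cor}
For this source and $D\ge0$,
\begin{align}
\lim_{n\to\infty}\lim_{\rho\downarrow0}\min\frac{1}{n\rho}\log\mathbb{E}[G(X^n)^\rho]=R(D),
\end{align}
where the minimum is over strategies that are $nD$-admissible for $d_n$.
\end{cor}

\begin{IEEEproof}
The inner limit exists by monotonicity in $\rho$. The gap between (\ref{A}) and (\ref{C}) is $O(\log n)$, uniformly in $\rho$. As $\alpha\uparrow1$, $H_\alpha$ decreases to the Shannon entropy $H$. Hence $\mathbb{H}^{nD}_\alpha(X^n)$ decreases to $L_n:=\inf H(\hat{X}^n)$, taken over the same reproductions, and it suffices to show $L_n/n\to R(D)$. Fact (i) gives $L_n\ge nR(D)$. In (ii), substitute a zero-distortion reproduction whenever $\varphi$ exceeds distortion $nD$. This gives $L_n\le1+n(R(D)+\delta)+\delta n\log|\hat{\cal X}|$ for large $n$, and $\delta$ is arbitrary.
\end{IEEEproof}

\section{Proof of One-Shot Bounds} \label{proofs}
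Write $G=G(X|Y)$ and $\alpha=1/(1+\rho)$, so that $\alpha\rho=1-\alpha$. Then (\ref{arimoto}) reads
\begin{align}
2^{\rho H_\alpha(\hat{X}|Y)}=\sum_yP_Y(y)S_y^{1+\rho}. \label{avg}
\end{align}

\subsection{Proof of Achievability Bound (\ref{A})} \label{proofA}
Let $\hat{X}$ attain (\ref{defH}). For each $y$, list all of $\hat{\cal X}$ so that $p_j:=P_{\hat{X}|Y}(\hat{x}_y(j)|y)$ is non-increasing in $j$. Since $d(X,\hat{X})\le D$ almost surely, the guesser stops at $\hat{X}$ or earlier. So the strategy is $D$-admissible, and
\begin{align}
\mathbb{E}[G^\rho\,|\,Y=y]\le\sum_j j^\rho p_j.
\end{align}
The ordering gives $jp_j^\alpha\le p_1^\alpha+\cdots+p_j^\alpha\le S_y$, and hence
\begin{align}
\sum_j j^\rho p_j=\sum_j(jp_j^\alpha)^\rho\,p_j^\alpha\le S_y^{1+\rho}. \label{sort}
\end{align}
Averaging over $y$ and using (\ref{avg}) proves (\ref{A}). \hfill\IEEEQED

\subsection{Proof of Converse Bound (\ref{C})} \label{proofC}
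Given a $D$-admissible strategy, let $\hat{X}:=\hat{x}_Y(G)$ be the successful guess. It is feasible in (\ref{defH}).

Condition on $Y=y$. A repeated codeword is never the first to succeed, so $G$ and $\hat{X}$ determine each other. Since $G$ is also a function of $X$, it takes at most $m$ values. Call the set of these values $J$. Then $\sum_{j\in J}1/j\le h_m$. With $p_j:=\mathbb{P}[G=j\,|\,Y=y]$, H\"older's inequality gives
\begin{align}
S_y=\sum_{j\in J}(j^\rho p_j)^\alpha\Big(\frac1j\Big)^{1-\alpha}\le\mathbb{E}[G^\rho\,|\,Y=y]^\alpha\,h_m^{1-\alpha}. \label{holder}
\end{align}
Raise this to the power $1+\rho$ and average over $y$. By (\ref{avg}),
\begin{align}
2^{\rho\mathbb{H}^D_\alpha(X|Y)}\le2^{\rho H_\alpha(\hat{X}|Y)}\le h_m^\rho\,\mathbb{E}[G^\rho],
\end{align}
which is (\ref{C}). \hfill\IEEEQED

\section{Extension: guessing allowing errors} \label{extension}
We now allow lists that are not $D$-admissible. We also give the guesser a {\it budget} $T$, which is a random non-negative integer independent of $(X,Y)$. An error is the event $G>T$, and $P_e$ is its probability. The deterministic strategies of \cite[Sec.~VI]{SM19} are those in which $T$ is a constant at least as large as every list length. Giving up at random is an idea of Kuzuoka \cite{KuzErr}, and a random cut-off is also used in \cite{SJ25}.

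The number of guesses charged for an error is not specified in \cite{SM19}. We charge one, which matches the code of \cite{SM18}, where errors are sent to the first codeword. Thus
\begin{align}
\mathfrak{g}:=\begin{cases}G,&G\le T,\\ 1,&G>T.\end{cases}
\end{align}
Let $\mathbb{H}^{D,\epsilon}_\alpha(X|Y)$ be the infimum (\ref{defH}) under the weaker constraint $\mathbb{P}[d(X,\hat{X})>D]\le\epsilon$. It is attained for the same reason as before.

\begin{theorem} \label{achE}
Let $D\ge0$, $\rho>0$ and $\epsilon\in[0,1)$. There are a strategy and a random budget, taking at most two values, with $P_e\le\epsilon$ and
\begin{align}
\frac1\rho\log\mathbb{E}[\mathfrak{g}^\rho]\le\mathbb{H}^{D,\epsilon}_{\frac{1}{1+\rho}}(X|Y). \label{AE}
\end{align}
\end{theorem}

\begin{theorem} \label{convE}
Let $D\ge0$, $\rho>0$ and $\epsilon\in[0,1)$. Every strategy and budget with $P_e\le\epsilon$ satisfy
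\begin{align}
\frac1\rho\log\mathbb{E}[\mathfrak{g}^\rho]\ge\mathbb{H}^{D,\epsilon}_{\frac{1}{1+\rho}}(X|Y)-\log h_m.
\end{align}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem \ref{achE}]
Let $\hat{X}$ attain the infimum, and sort the lists as in Section \ref{proofA}. Let $K$ be the position of $\hat{X}$ in the list for $Y$. By (\ref{sort}) and (\ref{avg}), $\mathbb{E}[K^\rho]\le2^{\rho H_\alpha(\hat{X}|Y)}$. Moreover, $G\le K$ on the event $A:=\{d(X,\hat{X})\le D\}$.

The lists contain every letter, so $G$ is finite. Pick $k\ge1$ with
\begin{align}
\mathbb{P}[G\le k-1]\le\mathbb{P}[A]\le\mathbb{P}[G\le k].
\end{align}
Randomize $T\in\{k-1,k\}$, independently of everything else, so that $B:=\{G\le T\}$ has $\mathbb{P}[B]=\mathbb{P}[A]$. Then $P_e\le\epsilon$. The events $B\setminus A$ and $A\setminus B$ are equally likely, with $G\le k$ on the first and $G\ge k$ on the second. Therefore
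\begin{align}
\mathbb{E}[\mathfrak{g}^\rho]&=\mathbb{E}[G^\rho\mathbf{1}_B]+\mathbb{P}[B^c]\notag\\
&\le\mathbb{E}[G^\rho\mathbf{1}_A]+\mathbb{P}[A^c]\le\mathbb{E}[K^\rho],
\end{align}
which proves (\ref{AE}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{convE}]
Given $Y=y$, let $j_1<\cdots<j_s$ be the finite values of $G(\cdot|y)$. As in Section \ref{proofC}, their codewords are distinct and $s\le m$. Put $K:=i$ if $G=j_i\le T$, and $K:=1$ on an error. Let $\hat{X}:=\hat{x}_y(j_K)$, or a fixed letter if $s=0$.

Then $\mathbb{P}[d(X,\hat{X})>D]\le\epsilon$ and $K\le\min\{\mathfrak{g},m\}$. Given $Y$, the variables $K$ and $\hat{X}$ determine each other. So (\ref{holder}) holds with $K$ in place of $G$, and (\ref{avg}) gives $2^{\rho H_\alpha(\hat{X}|Y)}\le h_m^\rho\,\mathbb{E}[\mathfrak{g}^\rho]$.
\end{IEEEproof}

\begin{remark}
A larger charge for errors only increases the moment. Hence Theorem \ref{convE} and (\ref{harm}) give \cite[Theorem 6]{SM19} whichever positive integer is charged. Theorem \ref{achE} differs from \cite[Theorem 5]{SM19} in allowing a random budget. Appendix \ref{determ} shows that the deterministic statement is false.
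\end{remark}

\appendix

\subsection{The Greedy Strategy Can Violate (\ref{A})} \label{greedy}
Greedy covering is known not to minimize entropy in general \cite{HK05,CFJ08}. The following example shows the effect on guessing. Let ${\cal X}=\{1,2,3,4\}$ and $P_X=(0.2,0.3,0.3,0.2)$. The reproduction letters are the sets $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$. Let $d(x,\hat{x})$ be $0$ if $x\in\hat{x}$ and $1$ otherwise, and let $D=0$.

The greedy rule starts with $\{2,3\}$ and has cell probabilities $(0.6,0.2,0.2)$. The list $\{1,2\},\{3,4\}$ has cell probabilities $(0.5,0.5)$. The first vector does not majorize the second, since $0.6+0.2<1$.

The second list also shows that $\mathbb{H}^0_\alpha(X)\le1$ for every $\alpha$. For $\rho=4$, the bound (\ref{A}) therefore requires a moment of at most $16$. The greedy moment is
\begin{align}
0.6+0.2\cdot2^4+0.2\cdot3^4=20.
\end{align}
The second list has moment $8.5$. So step (35) in the converse proof of \cite{SM19}, which bounds every moment from below by the greedy one, fails as well.

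\subsection{Deterministic Strategies Need Not Achieve (\ref{AE})} \label{determ}
Let $X$ be uniform on ${\cal X}=\hat{\cal X}=\{1,2\}$, with Hamming distortion, $D=0$, $\rho=1$ and $\epsilon=0.48$. A deterministic strategy that never tries one of the letters has $P_e\ge1/2$. So any deterministic strategy with $P_e\le\epsilon$ tries both letters and never errs. Its mean number of guesses is $1.5$, whatever an error would cost.

Now let $\hat{X}=1$ when $X=1$, and let $\hat{X}=1$ with probability $0.96$ when $X=2$. Then $\mathbb{P}[\hat{X}\ne X]=0.48$ and $P_{\hat{X}}=(0.98,0.02)$. Hence
\begin{align}
2^{\mathbb{H}^{0,\epsilon}_{1/2}(X)}\le\big(\sqrt{0.98}+\sqrt{0.02}\big)^2=1.28<1.5.
\end{align}

\end{document}
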